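# A Globally Convergent Limited Memory Bundle Algorithm for Box Constraints with a Complexity Bound Governed by the Undecided Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In large box constrained problems, many variables are often pressed against their bounds. Such variables inflate the Lipschitz constant $L$, and the known dimension-free complexity bounds for nonsmooth nonconvex optimization are proportional to $L^2$. We describe a randomized feasible bundle method that stores a fixed number of vectors and needs $O(n)$ operations per evaluation.

The objective is locally Lipschitz continuous and its values are exact. Almost everywhere on each face of the box, the supplied subgradient must agree with the gradient along that face, which is automatic for semismooth functions. With probability one, every accumulation point is a KKT point both of the problem and of a reduced problem in which the variables with nonzero multipliers are fixed. This is strictly stronger than the conclusion of the convergence theorem of Karmitsa and Mäkelä.

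If the initial optimality gap $\Delta$ is finite and the subgradients near the initial level set are bounded by $L$, then a $(\delta,\varepsilon)$-approximation of such a point costs
$$O\big((1+\Delta/(\delta\varepsilon))(1+\sigma^2/\varepsilon^2)+\log(2+L/\varepsilon)\big)$$
evaluations in expectation. Here $\sigma\le 2L$ measures the variation of nearby subgradients only in components that come close to zero. It can stay bounded while $L$ tends to infinity.

**Keywords:** Nonsmooth optimization, bundle methods, limited memory methods, bound constraints, global convergence, oracle complexity.

## 1 Introduction

This paper strengthens the convergence theory of limited memory bundle methods for large nonsmooth problems with bounds on the variables. The problem is
$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathcal F=\{x\in\mathbb R^n\mid x^l\le x\le x^u\},\end{cases}\tag{1}$$
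where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and $x_i^l<x_i^u$ for all $i$. Infinite bounds are allowed.

We write $\partial f$ for the Clarke subdifferential [4], $\bar B(x;\delta)$ for the closed Euclidean ball, and
$$\partial^G_\delta f(x)=\operatorname{conv}\bigcup_{y\in\bar B(x;\delta)}\partial f(y),\qquad G(x,\delta)=\operatorname{conv}\bigcup_{y\in\mathcal F\cap\bar B(x;\delta)}\partial f(y).$$
The first set is the Goldstein subdifferential [8]. For $x\in\mathcal F$, let $\mathcal I(x)$ be the set of variables that lie at a bound, and let $N(x)$ be the normal cone of $\mathcal F$. We call $x$ a *$(\delta,\varepsilon)$-KKT point* if $\|\eta+\nu\|\le\varepsilon$ for some $\eta\in\partial_\delta^Gf(x)$ and $\nu\in N(x)$. For $\delta=\varepsilon=0$ this is the usual KKT condition.

Karmitsa and Mäkelä [11] extended the limited memory bundle method [10] to problem (1). Their main theorem states that all accumulation points of their method, LMBM-B, are KKT points. It assumes a compact level set and a modified semismoothness inequality, and it gives no rate. That inequality, (29) in [11], is restrictive. Only its right-hand side scales with the direction, so if it is imposed for all directions, it forces $\nabla f=0$ wherever the gradient exists. It therefore has to be read as a hypothesis on the directions that the method generates.

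Rates were obtained later by other methods. Let $L$ be a Lipschitz constant of $f$ and $\Delta$ the initial optimality gap. Without constraints, $O(\Delta L^2/(\delta\varepsilon^3))$ evaluations suffice for a $(\delta,\varepsilon)$-KKT point [5, 6, 21]. Up to logarithms, this holds even if $L$ is unknown [19]. Kornowski proved that the order is optimal for zero-respecting methods [13] and that deterministic methods have exponential worst-case cost [14]. Functional constraints and composite objectives are treated in [9] and [16].

The closest result for (1) is due to Buzaglo and Kornowski [2, Theorem 4.1]. They reach an expected KKT residual of $\varepsilon$ at radius $\delta$ with $\tilde O(\Delta L^2/(\delta\varepsilon^3))$ evaluations. Their result covers every closed convex set and allows stochastic gradients.

These bounds charge for every component of the subgradient, including components whose sign is never in doubt. We charge only for the others. For $\xi,\eta\in\mathbb R^n$, let $\rho_i$ be the distance from zero to the interval with end points $\xi_i$ and $\eta_i$. The *undecided variables* of the pair are
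$$U_\varepsilon(\xi,\eta)=\{\,i\mid \rho_i<\min\{\varepsilon,\,2|\xi_i-\eta_i|\}\,\}.$$
The *reduced diameter* of a set $G\subset\mathbb R^n$ is
$$\sigma_\varepsilon(G)=\sup_{\xi,\eta\in G}\Big(\sum_{i\in U_\varepsilon(\xi,\eta)}(\xi_i-\eta_i)^2\Big)^{1/2}\le \operatorname{diam}G.\tag{2}$$
A component that stays above $\varepsilon$, or below $-\varepsilon$, contributes nothing, however large and irregular it is. The same is true of a component of constant sign that varies by a factor of at most $3/2$.

We assume exact function values and condition (O) of Section 2 on the subgradient routine. We prove two results.

1. With probability one, every accumulation point satisfies a *reduced KKT condition*, which is strictly stronger than the KKT condition (Theorem 3.6 and Example 4.1). Neither semismoothness nor a compact level set is needed.
2. Suppose that $\Delta<\infty$ and that the sets $G(x,2\delta)$ over the initial level set have norm at most $L$ and reduced diameter at most $\sigma$. Then an approximate version of the stronger condition is reached at expected cost $O((1+\Delta/(\delta\varepsilon))(1+\sigma^2/\varepsilon^2))$, plus one additive term $O(\log(2+L/\varepsilon))$ (Theorem 3.8). The method needs no knowledge of $\sigma$, $L$ or $\Delta$.

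Several ingredients are borrowed. Alternating between active set selection and subspace minimization follows [3, 11]. Sampling a subgradient on a perturbed segment comes from [6, 21], and projecting to obtain an exact normal vector is used in [2]. Our aggregation is a form of dual averaging [18], whose ability to identify active constraints is known for convex problems [7, 15]. Averaging with weights of order $1/j$ and dyadic control of the radius appear in [19]. Clipping is a known remedy for large gradients of smooth functions [20].

The new element is the estimate in Lemma 3.3, in which only undecided variables produce an error term. It also lets the method move onto a face while increasing $f$ by at most $\delta\varepsilon/8$. For a plain projection, the available bound on this increase is of order $L\delta$.

Section 2 describes the method, and Section 3 contains its analysis. Section 4 compares the results with earlier ones through examples, and Section 5 concludes.

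## 2 Method

At each $y\in\mathcal F$ we can evaluate $f(y)$ and one subgradient $\xi(y)\in\partial f(y)$, where $\xi(\cdot)$ is Borel measurable. Each value and each subgradient counts as one evaluation.

Let $x\in\mathcal F$ and $A\subset\mathcal I(x)$. We denote by $\mathcal F_A$ the face $\{y\in\mathcal F\mid y_i=x_i \text{ for } i\in A\}$. The *reduced function* $f_A:\mathbb R^n\to\mathbb R$ is obtained from $f$ by fixing the variables in $A$ at these bounds. Its subgradients vanish on $A$, and $f_\emptyset=f$. Let $\xi^A(y)$ be $\xi(y)$ with the components in $A$ replaced by zero. We assume the following throughout.

**(O)** On every face $\mathcal F_A$ we have $\xi^A(y)=\nabla f_A(y)$ for almost every $y$, with respect to the Lebesgue measure of that face.

Condition (O) restricts the subgradient routine but excludes no function. Indeed, wherever $\nabla f_A(y)$ exists on $\mathcal F_A$, the chain rule [4, Theorem 2.3.10] provides an element of $\partial f(y)$ that agrees with it outside $A$. Under the classical semismoothness assumption of bundle methods, every Borel choice of subgradients satisfies (O) (see the Appendix).

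### 2.1 Main algorithm

The basic operation is a *cycle* of null steps at a fixed center (Algorithm 2.2). A cycle ends either with a *long step*, which decreases $f$, or with a *short step*, which reaches an approximate KKT point. Each iteration runs a cycle in all variables and, if necessary, a second cycle on the face found by the first.

**ALGORITHM 2.1.** (*Main algorithm.*)

*Data:* A point $x_1\in\mathcal F$, tolerances $\delta,\varepsilon>0$, and a constant $C\ge2$.

*Step 0: (Initialization.)* Set $k=1$, $t_1=1$ and $\theta=1/2$. Compute $f(x_1)$.

*Step 1: (Active set.)* Set $\delta_k=t_k\delta$ and $\varepsilon_k=t_k\varepsilon$. Run Algorithm 2.2 with data $(x_k,\emptyset,\delta_k,\varepsilon_k)$ and call its output $y_k$. If the step was long, set $y=y_k$ and go to Step 3.

*Step 2: (Reduced problem.)* Set $A_k=\mathcal I(y_k)$. Run Algorithm 2.2 with data $(y_k,A_k,\delta_k,\varepsilon_k)$ and call its output $z_k$. If the step was long, set $y=z_k$ and go to Step 3. Otherwise, go to Step 4.

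*Step 3: (Serious iteration.)* Choose $x_{k+1}\in\mathcal F$ with $f(x_{k+1})\le f(y)$ and $\|x_{k+1}-x_k\|\le C\delta_k$. Set $t_{k+1}=\min\{1,2t_k\}$, increase $k$ by one, and go to Step 1.

*Step 4: (Certifying iteration.)* Report $z_k$. Set $x_{k+1}=x_k$ and $t_{k+1}=t_k/2$, increase $k$ by one, and go to Step 1.

The choice $x_{k+1}=y$ is always admissible in Step 3, and our evaluation counts refer to it. The freedom in that step permits trying limited memory variable metric steps such as those of [11]. The perturbation parameter $\theta$ is changed only by the line search and is never reset.

### 2.2 Direction finding and aggregation

Whenever we discuss a single cycle, $x$, $A$, $\delta$ and $\varepsilon$ denote its data. Put
$$l_i=\max\{-1,(x_i^l-x_i)/\delta\},\qquad u_i=\min\{1,(x_i^u-x_i)/\delta\},$$
so that $-1\le l_i\le0\le u_i\le1$. An aggregate subgradient $\eta$ determines the direction
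$$d_i(\eta)=\min\{u_i,\max\{l_i,-\eta_i/\varepsilon\}\},\qquad i=1,\dots,n.\tag{3}$$

**ALGORITHM 2.2.** (*Cycle.*)

*Data:* A center $x\in\mathcal F$, a set $A\subset\mathcal I(x)$, and $\delta,\varepsilon>0$.

*Step 0: (Initialization.)* Obtain $\eta_1$ from Algorithm 2.3 with $p=0$. Set $j=1$.

*Step 1: (Trial point.)* Set $d=d(\eta_j)$ and $p=\delta d/\max\{1,\|d\|\}$. Compute $f(x+p)$.

*Step 2: (Long step.)* If $\|d\|\ge1$ and $f(x+p)\le f(x)-\delta\varepsilon/4$, return $x+p$.

*Step 3: (Short step.)* If $\|d\|<1$ and $f(x+p)\le f(x)+\delta\varepsilon/8$, return $x+p$.

*Step 4: (Null step.)* Obtain $\xi$ from Algorithm 2.3 with the current $p$. Set
$$\eta_{j+1}=(1-\lambda_j)\eta_j+\lambda_j\xi,\qquad\lambda_j=\frac2{j+1}.$$
Increase $j$ by one and go to Step 1.

Algorithm 2.3 returns vectors that vanish on $A$. Hence $\eta_j$ and $d$ vanish on $A$, and $x+p\in\mathcal F_A\cap\bar B(x;\delta)$.

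**LEMMA 2.1.** *Suppose that a cycle ends with a short step, and let $\eta$ be its last aggregate subgradient. Then there is $\nu\in N(x+p)$ that vanishes on $A$ and satisfies $\|\eta+\nu\|<\varepsilon$.*

PROOF. Put $\nu=-\eta-\varepsilon d$. This vector vanishes on $A$, and $\|\eta+\nu\|=\varepsilon\|d\|<\varepsilon$. If $\nu_i>0$, then $d_i=u_i$ by (3). Since $|d_i|<1$ and $p=\delta d$, this means that $x_i+p_i=x_i^u$. In the same way, $\nu_i<0$ implies $x_i+p_i=x_i^l$. $\square$

### 2.3 Line search procedure

The line search returns a subgradient whose expected slope along $p$ is, up to a small error, at least the observed change of $f$. Let
$$Z=\{z\mid x+z\in\mathcal F_A,\ \|z\|_\infty\le\delta/\sqrt n\}.$$
This is a box of the same dimension as $\mathcal F_A$.

**ALGORITHM 2.3.** (*Line search.*)

*Data:* The data of the current cycle, the vector $p$, and the current value of $\theta$.

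*Step 1: (Perturbation.)* Draw $z$ uniformly from $Z$. Set $a=x+\theta z$ and $b=a+(1-\theta)p$.

*Step 2: (Test.)* If $p\ne0$ and
$$\frac{f(b)-f(a)}{1-\theta}<f(x+p)-f(x)-\frac{\delta\varepsilon}{16},$$
halve $\theta$ and go to Step 1.

*Step 3: (Sampling.)* Draw $s$ uniformly from $[0,1]$ and return $\xi=\xi^A(y)$, where $y=a+s(b-a)$.

All draws use fresh randomness. The point $y=\theta(x+z)+(1-\theta)(x+sp)$ lies in $\mathcal F_A\cap\bar B(x;\delta)$, and so do $a$ and $b$. Thus the whole method evaluates only feasible points. It stores a fixed number of vectors and performs $O(n)$ operations per evaluation.

**LEMMA 2.2.** *Suppose that $G(x,\delta)\subset\bar B(0;L)$ with $L>0$. Then Algorithm 2.3 halves $\theta$ only when $\theta>\varepsilon/(64L)$, so it terminates. Almost surely its output is $\xi=\nabla f_A(y)$. Conditionally on the history before the call,*
$$\mathbb E[\xi^Tp]\ge f(x+p)-f(x)-\delta\varepsilon/16.\tag{4}$$

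PROOF. By the mean value theorem [4, Theorem 2.3.7], $f$ is $L$-Lipschitz on $\mathcal F\cap\bar B(x;\delta)$. Therefore
$$|f(a)-f(x)|\le\theta\delta L,\qquad |f(b)-f(x+p)|\le2\theta\delta L,\qquad \frac{\theta}{1-\theta}|f(b)-f(a)|\le\theta\delta L.$$
The quotient in Step 2 thus differs from $f(x+p)-f(x)$ by at most $4\theta\delta L$. This proves the first claim.

For fixed $\theta$ and $s$, the map $z\mapsto y$ is a dilation followed by a translation. By (O) and Fubini's theorem, almost every $z\in Z$ therefore has the property that $\xi^A(y)=\nabla f_A(y)$ for almost every $s$. Almost surely every vector drawn in Step 1 has this property, including the accepted one.

The function $s\mapsto f(a+s(b-a))$ is absolutely continuous, and $f=f_A$ on $\mathcal F_A$. Hence
$$\int_0^1\xi^A(a+s(b-a))^Tp\,ds=\frac{f(b)-f(a)}{1-\theta}.$$
Now (4) follows from Step 2. For $p=0$ it is trivial. $\square$

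## 3 Convergence Analysis

We first state the optimality condition. We then bound the length of a cycle and, finally, derive the convergence and complexity theorems.

**DEFINITION.** A point $x\in\mathcal F$ is a *$(\delta,\varepsilon)$-reduced KKT point* if there are a set $A\subset\mathcal I(x)$ and vectors $\nu,\nu'\in N(x)$ such that $\nu$ vanishes outside $A$, $\nu'$ vanishes on $A$, and
$$\|\eta+\nu\|\le\varepsilon\quad\text{for some }\eta\in\partial^G_\delta f(x),\tag{5}$$
$$\|\eta'+\nu'\|\le\varepsilon\quad\text{for some }\eta'\in\partial^G_\delta f_A(x).\tag{6}$$
For $\delta=\varepsilon=0$ we call $x$ a *reduced KKT point*.

Condition (5) is the approximate KKT condition with all nonzero multipliers in $A$. Condition (6) is the same condition for the problem in which the variables in $A$ have been eliminated. For continuously differentiable $f$, reduced KKT points and KKT points coincide. For nonsmooth $f$ they need not (Example 4.1).

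**THEOREM 3.1.** *Every local minimum of (1) is a reduced KKT point.*

PROOF. Take $A=\mathcal I(x)$. Condition (5) is the necessary condition $0\in\partial f(x)+N(x)$ [4, Section 2.4]. Since $x$ is an unconstrained local minimum of $f_A$, condition (6) holds with $\eta'=\nu'=0$. $\square$

**LEMMA 3.2.** *Let $z_j$ be $(\delta_j,\varepsilon_j)$-reduced KKT points with sets $A_j$. Suppose that $z_j\to\bar x$, $\delta_j\to0$ and $\varepsilon_j\to0$. Then $\bar x$ is a reduced KKT point, and any set that occurs infinitely often among the $A_j$ can serve as $A$.*

PROOF. Pass to a subsequence with $A_j=A$. For large $j$, the points $z_j$ and $\bar x$ agree on $A$, so they define the same function $f_A$.

The vectors in (5) and (6) are bounded because subdifferentials are locally bounded. We may therefore assume that they converge. Upper semicontinuity and convexity of the subdifferentials give $\eta\in\partial f(\bar x)$ and $\eta'\in\partial f_A(\bar x)$ in the limit. The graph of $N$ is closed, and the conditions on the supports of $\nu$ and $\nu'$ pass to the limit. $\square$

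We measure the progress within a cycle by
$$w(\eta)=\max\Big\{-\eta^Td-\frac\varepsilon2\|d\|^2\ \Big|\ l\le d\le u\Big\}.$$
The maximum is attained at $d(\eta)$, and $w\ge0$ because $d=0$ is admissible. The next lemma is the central estimate.

**LEMMA 3.3.** *Let $\xi,\eta\in\mathbb R^n$ satisfy $\sum_{i\in U_\varepsilon(\xi,\eta)}(\xi_i-\eta_i)^2\le\sigma^2$, and let $d=d(\eta)$. Then, for all $\lambda\in[0,1]$,*
$$w((1-\lambda)\eta+\lambda\xi)\le(1-\lambda)w(\eta)-\lambda\Big(\xi^Td+\frac{3\varepsilon}8\|d\|^2\Big)+\frac{\lambda^2\sigma^2}{2\varepsilon}.\tag{7}$$

PROOF. We have $w(\eta)=\sum_iw_i(\eta_i)$, where $w_i$ is continuously differentiable and $w_i'(\eta_i)=-d_i(\eta)$. The derivative $w_i'$ has slope $1/\varepsilon$ on the open interval $J_i=(-\varepsilon u_i,-\varepsilon l_i)$ and is constant on either side of it.

Put $h=\xi-\eta$ and
$$R_i=w_i(\eta_i+\lambda h_i)-w_i(\eta_i)+\lambda h_id_i.$$
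Then $R_i\le\lambda^2h_i^2/(2\varepsilon)$. Moreover, $R_i=0$ unless $h_i\ne0$ and the interval between $\eta_i$ and $\xi_i$ meets $J_i$. The undecided variables contribute at most $\lambda^2\sigma^2/(2\varepsilon)$ to $\sum_iR_i$.

Now let $i\notin U_\varepsilon(\xi,\eta)$ and $R_i\ne0$. Then $\rho_i\ge\min\{\varepsilon,2|h_i|\}>0$, so $\xi_i$ and $\eta_i$ have the same sign. Suppose that both are negative, the other case being symmetric.

Since the interval between them meets $J_i$, we have $\rho_i<\varepsilon u_i\le\varepsilon$. Hence $\rho_i\ge2|h_i|$. Also $\rho_i\le|\eta_i|$, and therefore
$$2|h_i|\le\rho_i\le\min\{|\eta_i|,\varepsilon u_i\}=\varepsilon|d_i|.$$
It follows that $R_i\le\lambda^2\varepsilon d_i^2/8\le\lambda\varepsilon d_i^2/8$.

Summing over all variables gives
$$w(\eta+\lambda h)\le w(\eta)-\lambda\xi^Td+\lambda\eta^Td+\frac{\lambda\varepsilon}8\|d\|^2+\frac{\lambda^2\sigma^2}{2\varepsilon}.$$
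Substituting $\eta^Td=-w(\eta)-\frac\varepsilon2\|d\|^2$ yields (7). $\square$

**LEMMA 3.4.** *Let $\tau$ be the number of null steps in a cycle, and suppose that $\sigma_\varepsilon(G(x,\delta))\le\sigma$. Then, conditionally on the history before the cycle,*
$$\mathbb E[\tau]\le32\sigma^2/\varepsilon^2.$$
*In particular, every cycle terminates almost surely.*

PROOF. Each sampled or aggregate subgradient is an element of $G(x,\delta)$ with the components in $A$ replaced by zero. Such components contribute nothing to the sum in (2). Thus Lemma 3.3 applies at every null step.

Condition on the history up to the line search of the $j$th null step. If $\|d\|\ge1$, the test in Step 2 of Algorithm 2.2 has failed, and (4) gives
$$\mathbb E[\xi^Td]\ge-\frac{5\varepsilon}{16}\|d\|\ge-\frac{5\varepsilon}{16}\|d\|^2.$$
If $\|d\|<1$, the test in Step 3 has failed, and (4) gives $\mathbb E[\xi^Td]\ge\varepsilon/16$. In both cases
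$$\mathbb E[\xi^Td]+\frac{3\varepsilon}8\|d\|^2\ge\frac\varepsilon{16}.$$

Put $V_j=j(j-1)w(\eta_j)$, so that $V_1=0$ and $V_j\ge0$. Each $V_j$ is bounded because $G(x,\delta)$ is bounded. Multiplying (7) with $\lambda=2/(j+1)$ by $j(j+1)$, we obtain the conditional estimate
$$\mathbb E[V_{j+1}]\le V_j-\frac{j\varepsilon}8+\frac{2\sigma^2}\varepsilon.$$

The event $\{\tau\ge j\}$ is determined before the $j$th null step draws its samples. We may therefore sum up to $\tau_M=\min\{\tau,M\}$ and take expectations:
$$0\le\mathbb E[V_{\tau_M+1}]\le\frac{2\sigma^2}\varepsilon\,\mathbb E[\tau_M]-\frac\varepsilon{16}\,\mathbb E[\tau_M^2].$$
Since $\mathbb E[\tau_M^2]\ge(\mathbb E[\tau_M])^2$, we get $\mathbb E[\tau_M]\le32\sigma^2/\varepsilon^2$. Letting $M\to\infty$ proves the bound. The last claim follows because $\sigma_\varepsilon(G(x,\delta))$ is always finite. $\square$

**LEMMA 3.5.** *Almost surely, the following holds for every $k$. If iteration $k$ is serious, then*
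$$f(x_{k+1})\le f(x_k)-\delta_k\varepsilon_k/8.\tag{8}$$
*If it is certifying, then $\|z_k-x_k\|\le2\delta_k$, and $z_k$ is a $(3\delta_k,\varepsilon_k)$-reduced KKT point with the set $A_k$.*

PROOF. A serious iteration contains one long step, preceded by at most one short step. This gives (8).

In a certifying iteration both steps are short, and each has length at most $\delta_k$. Let $(\eta,\nu)$ and $(\eta',\nu')$ be the vectors of Lemma 2.1 for the first and the second cycle, respectively.

We have $\eta\in G(x_k,\delta_k)\subset\partial^G_{3\delta_k}f(z_k)$. The vector $\nu\in N(y_k)$ vanishes outside $A_k=\mathcal I(y_k)$. Since $z_k$ and $y_k$ agree on $A_k$, also $\nu\in N(z_k)$. This proves (5).

By Lemma 2.2, $\eta'$ is a convex combination of gradients of $f_{A_k}$ at points of $\bar B(y_k;\delta_k)$. Thus $\eta'\in\partial^G_{2\delta_k}f_{A_k}(z_k)$. The vector $\nu'\in N(z_k)$ vanishes on $A_k$, which proves (6). $\square$

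**THEOREM 3.6.** *Let $f$ be locally Lipschitz continuous and let (O) hold. With probability one, Algorithm 2.1 generates an infinite sequence $(x_k)$, and every accumulation point of this sequence is a reduced KKT point of (1).*

PROOF. By Lemmas 3.4 and 3.5, we may consider a run in which all cycles terminate and the conclusions of Lemma 3.5 hold. Let $\bar x$ be an accumulation point. The values $f(x_k)$ do not increase, so they converge to $f(\bar x)$. By (8), the sum of $t_k^2$ over the serious iterations is finite.

We claim that $t_k\to0$. Given $c>0$, only finitely many serious iterations have $t_k\ge c$. After the last of them, $t_k\ge c$ implies $t_{k+1}=t_k/2$, while $t_k<c$ implies $t_{k+1}<2c$. Hence $t_k<2c$ for all large $k$.

Let $k$ be so large that $t_i\le1/2$ for all $i\ge k$. From then on, each serious iteration doubles $t_i$. Thus there is a first certifying iteration $j=j(k)\ge k$, and
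$$\|z_j-x_k\|\le2\delta t_j+C\delta\sum_{i=k}^{j-1}t_i\le(C+2)\delta t_j.$$
Along a subsequence with $x_k\to\bar x$, we therefore have $z_{j(k)}\to\bar x$. Lemmas 3.5 and 3.2 complete the proof. $\square$

**COROLLARY 3.7.** *With probability one, the following holds for every accumulation point $\bar x$. Suppose that strict complementarity holds, in the sense that every $\eta\in\partial f(\bar x)$ with $-\eta\in N(\bar x)$ has $\eta_i\ne0$ for all $i\in\mathcal I(\bar x)$. Then $0\in\partial f_{\mathcal I(\bar x)}(\bar x)$. Moreover, along every subsequence of reported points converging to $\bar x$, we eventually have $\mathcal I(z_k)=\mathcal I(\bar x)$.*

PROOF. The preceding proof shows that such subsequences exist and that $t_k\to0$. Along any of them, $A_k\subset\mathcal I(z_k)\subset\mathcal I(\bar x)$ for large $k$.

If a set $A$ occurs infinitely often among the $A_k$, then Lemma 3.2 gives $\eta\in\partial f(\bar x)$ that vanishes outside $A$ and satisfies $-\eta\in N(\bar x)$. Hence $A=\mathcal I(\bar x)$. This forces $\nu'=0$ in (6), and both claims follow. $\square$

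**THEOREM 3.8.** *Let $f$ be locally Lipschitz continuous, let (O) hold, and let $\Delta=f(x_1)-\inf_{\mathcal F}f<\infty$. Suppose that*
$$G(x,2\delta)\subset\bar B(0;L)\qquad\text{and}\qquad\sigma_\varepsilon(G(x,2\delta))\le\sigma$$
*for all $x\in\mathcal F$ with $f(x)\le f(x_1)$, where $L>0$. Then Algorithm 2.1 almost surely reports a point, and the first point reported is a $(3\delta,\varepsilon)$-reduced KKT point. With $x_{k+1}=y$ in Step 3, the expected number of evaluations up to that moment is at most*
$$1+\Big(1+\frac{8\Delta}{\delta\varepsilon}\Big)\Big(4+\frac{256\,\sigma^2}{\varepsilon^2}\Big)+2\log_2\Big(1+\frac{64L}\varepsilon\Big).\tag{9}$$

PROOF. Up to and including the first certifying iteration we have $t_k=1$. By (8), there are at most $1+8\Delta/(\delta\varepsilon)$ such iterations. The property of the reported point follows from Lemma 3.5.

Each iteration has at most two cycles. Their centers $x$ lie within distance $\delta$ of $x_k$, so $G(x,\delta)\subset G(x_k,2\delta)$.

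Apart from rejected perturbations, a cycle with $\tau$ null steps uses one initial subgradient, $\tau+1$ trial values, and three evaluations in each of its $\tau$ line searches. This makes $2+4\tau$ evaluations. By Lemma 3.4, the conditional expectation of this number is at most $2+128\sigma^2/\varepsilon^2$. Summation over the cycles gives the middle term of (9).

Each rejected perturbation costs two evaluations and halves $\theta$. Since $\theta$ starts at $1/2$ and is never reset, Lemma 2.2 allows at most $\log_2(1+64L/\varepsilon)$ rejections in total. The remaining evaluation is $f(x_1)$. $\square$

**REMARK 3.1.** Suppose that we only know $\xi(y)=\nabla f(y)$ almost everywhere in $\mathcal F$, as in [6]. We can then omit Step 2 of Algorithm 2.1 and report $z_k=y_k$ after a short step. Only cycles with $A=\emptyset$ remain. The proofs above give Theorems 3.6 and 3.8 with ordinary KKT points in place of reduced ones.

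**REMARK 3.2.** If $f$ is semismooth [17], the variant in Remark 3.1 can be made deterministic by bisection, much as in [12]. Start each cycle from $\xi(x)$. In the line search, bisect $[0,1]$ and keep the half on which $\varphi(s)=f(x+sp)$ has the larger mean slope. Stop when a subgradient at an end point satisfies (4) without the expectation.

This search is finite. Otherwise the intervals shrink to a point $s^*$. Each of them has an end point $s\ne s^*$ such that the mean slope between $s$ and $s^*$ is at least $\varphi(1)-\varphi(0)$. By semismoothness, the difference between that slope and $\xi(x+sp)^Tp$ tends to zero, which is a contradiction.

Hence $\tau\le32\sigma^2/\varepsilon^2$ holds surely in Lemma 3.4, and every accumulation point is a KKT point. We claim no bound on the number of bisections.

## 4 Examples and Comparison

We first show that the conclusion of Theorem 3.6 is strictly stronger than that of [11].

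**EXAMPLE 4.1.** Let $\mathcal F=[-1,1]\times[0,1]$ and
$$f(a,b)=a+3b-|a+b|+|a-b|.$$
The gradients of the four linear pieces are $(-1,3)$, $(1,1)$, $(1,5)$ and $(3,3)$. Thus $(0,2)\in\partial f(0,0)$, and the origin is a KKT point. It satisfies the conclusion of [11] and has zero residual in the sense of [2].

However, the second component of every subgradient is at least one. For $\varepsilon<1$, condition (5) therefore forces $A=\{2\}$. The reduced function is $f(a,0)=a$, so (6) fails. The origin is not a $(\delta,\varepsilon)$-reduced KKT point for any $\delta\ge0$ and $\varepsilon<1$.

Next we compare the complexity bounds. We can always take $\sigma=2L$. For $\varepsilon\le L$ and $\Delta\ge\delta\varepsilon$, the bound (9) is then $O(\Delta L^2/(\delta\varepsilon^3))$. The stronger condition is thus obtained within the best known order for the ordinary one.

Much smaller values of $\sigma$ are often valid. If $\nabla f$ is $H$-Lipschitz, we can take $\sigma=4H\delta$. Suppose instead that all subgradient components are bounded by $M$ and that, on each set $G(x,2\delta)$, at most $q$ of them take a value in $(-\varepsilon,\varepsilon)$. Then we can take $\sigma=2M\sqrt q$, whereas $L$ may be of order $M\sqrt n$. The next result allows components of arbitrary size.

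**PROPOSITION 4.2.** *Let $G\subset\bar B(0;\Lambda)+M_1\times\dots\times M_n$. Suppose that, for each $i$, the set $M_i$ or $-M_i$ is contained either in $[\Lambda+\varepsilon,\infty)$ or in an interval $[c_i,5c_i/4]$ with $c_i\ge0$. Then $\sigma_\varepsilon(G)\le5\Lambda$.*

PROOF. Write $\xi=e+m$ and $\eta=e'+m'$ according to the inclusion. Put $a_i=\max\{|e_i|,|e_i'|\}$ and $b_i=|e_i-e_i'|$.

A variable of the first kind has $\rho_i\ge\varepsilon$ and is never undecided. For a variable of the second kind, $\rho_i\ge c_i-a_i$ and $|\xi_i-\eta_i|\le c_i/4+b_i$. If it is undecided, then $c_i-a_i<c_i/2+2b_i$, and hence $|\xi_i-\eta_i|\le a_i/2+2b_i$. Finally, $\|a\|\le\sqrt2\Lambda$ and $\|b\|\le2\Lambda$. $\square$

**EXAMPLE 4.3.** On $\mathcal F=[0,1]^n$, consider
$$f(x)=g(x)+\sum_{i=1}^n\omega_i(1-e^{-x_i})+h(x).$$
Here $g$ is any $\Lambda$-Lipschitz function, and the weights $\omega_i\ge0$ are arbitrary. The locally Lipschitz function $h$ depends on an unknown subset of the variables, and its subgradient components in those variables are at least $\Lambda+\varepsilon$. It may be nonsmooth, nonconvex and nonseparable. Only the sum $f$ is available to the method, so no term can be handled through a proximal map as in [16].

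Let $\delta\le1/20$. On a ball of radius $2\delta$, the derivative $\omega_ie^{-x_i}$ varies by a factor of at most $e^{4\delta}<5/4$. The sum rule and Proposition 4.2 show that $\sigma=5\Lambda$ is valid. If we start from the origin, then $\Delta\le g(0)-\min_{\mathcal F}g$, since the other two terms are smallest there.

Apart from its logarithmic term, (9) is therefore bounded independently of $\omega$ and $h$. In contrast, $L\ge\|\omega\|-\Lambda$, so the bound of [2] grows quadratically with the weights.

Finally, we consider sharpness. Kornowski [13, Theorem 3.1] proved the following for an absolute constant $c>0$. If $\varepsilon\le c\min\{L,\delta L^2/\Delta,\Delta/\delta\}$, then there is an $L$-Lipschitz function with gap at most $\Delta$ on which every zero-respecting first-order method needs $c\Delta L^2/(\delta\varepsilon^3)$ queries to reach an unconstrained $(\delta,\varepsilon)$-KKT point. Take $L=\sigma/2$, so that all reduced diameters are at most $\sigma$. It follows that, in this parameter range, no zero-respecting method has a dimension-free bound of smaller order than the term $\Delta\sigma^2/(\delta\varepsilon^3)$ in (9).

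## 5 Conclusions

We have described a feasible bundle method for box constrained problems with $O(n)$ storage and $O(n)$ work per evaluation. For every locally Lipschitz objective with a subgradient routine satisfying (O), its accumulation points almost surely satisfy a condition strictly stronger than the KKT condition. Under the boundedness assumptions of Theorem 3.8, its cost is governed by the undecided variables, and the Lipschitz constant enters only through one additive logarithm.

The results concern the method of Section 2 and do not establish the convergence of LMBM-B itself. Unlike [2], the analysis needs exact function values and uses the product structure of the box. We have made no numerical experiments. Variable metric steps are permitted, but the analysis draws no benefit from them. Whether a nondiagonal metric can be used within the null steps while preserving (9) remains open.

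## Appendix

The classical semismoothness assumption of bundle methods [1] requires that
$$\limsup_{j\to\infty}\xi_j^Td\ge\liminf_{j\to\infty}\frac{f(x+t_jd)-f(x)}{t_j}\tag{10}$$
for all $x,d\in\mathbb R^n$ and all sequences $t_j\downarrow0$ and $\xi_j\in\partial f(x+t_jd)$. Semismooth functions in the sense of [17] satisfy it.

**LEMMA 5.1.** *If $f$ is locally Lipschitz continuous and satisfies (10), then every Borel selection $\xi(y)\in\partial f(y)$ satisfies (O).*

PROOF. Fix a face $\mathcal F_A$, an index $i\notin A$, and a segment $\{y+se_i\}$ in that face, where $e_i$ is the $i$th unit vector. Put $\varphi(s)=f(y+se_i)$ and $\gamma(s)=\xi_i(y+se_i)$.

Almost every $s$ is both a point of differentiability of $\varphi$ and a Lebesgue point of $\gamma$. At such a point there are sequences approaching $s$ from the right and from the left along which $\gamma$ tends to $\gamma(s)$. Applying (10) with $d=e_i$ and with $d=-e_i$ gives $\gamma(s)\ge\varphi'(s)$ and $\gamma(s)\le\varphi'(s)$.

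Thus $\gamma=\varphi'$ almost everywhere on every such segment. The theorems of Fubini and Rademacher now give $\xi^A=\nabla f_A$ almost everywhere on $\mathcal F_A$. $\square$
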